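# Gaussian RBF Centered Kernel Alignment (CKA) at Large Bandwidths: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove in a few lines Alvarez's theorem that Gaussian RBF CKA approaches linear CKA at the rate $1/\sigma^2$ as the bandwidth $\sigma$ grows. A second, independent argument bounds the difference explicitly at every bandwidth, and an example shows that representation eccentricity alone does not control it.

## 1 Introduction

Centered Kernel Alignment (CKA) comes from the kernel learning work of Cortes, Mohri, and Rostamizadeh [1], who added mean-centering to the alignment score of [2]. It normalizes the Hilbert-Schmidt Independence Criterion (HSIC) [3], and has become a standard way to compare the representations learned by neural networks [4].

The usual base kernels are the linear kernel and the Gaussian radial basis function (RBF) kernel. Alvarez [5] proved that the two CKA values differ by $O(1/\sigma^2)$ as the Gaussian bandwidth $\sigma$ tends to infinity. That proof passes through a third, "Euclidean" kernel, using two lemmas and a corollary, with an appendix for the case of two Gaussian kernels.

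A sequel [6] takes the same route to an expansion of the centered Gaussian Gram matrix and applies it to kernel PCA. The leading term of that expansion is also noted in [7]. Large-bandwidth limits have been studied for uncentered kernel matrices [8] and, as reported in [6], for HSIC [9].

Our proof applies the invariances of CKA to the *uncentered* Gaussian matrix. It needs no intermediate kernel, computes no centered entries or HSIC values, and treats one or two Gaussian kernels alike. The ingredients are known. Linearization of the exponential is also the starting point of [5], [6]. Keerthi and Lin [10] discard the single-index terms of that linearization in their limit theorem for support vector machines, where a dual constraint plays the part of centering. The insensitivity of HSIC to such terms underlies [11]. Our contribution is to reduce the whole CKA theorem to this one cancellation.

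We then give an explicit error bound that identifies a term missing from the eccentricity heuristic of [5]. The convergence proof does not depend on this bound.

## 2 Background and notation

We keep the setting and notation of [5].

### 2.1 Feature representations

The rows $x_i$ of $X\in\mathbb R^{N\times p}$ and $y_i$ of $Y\in\mathbb R^{N\times q}$ are two encodings of the same $N$ examples. We write $\operatorname{diam}(X)$ and $d_X$ for the maximum and the median of the distances $|x_i-x_j|$, $i<j$.

### 2.2 Kernels and Gram matrices

The linear and Gaussian Gram matrices of $X$ are

$$
K_{\rm lin}=(x_i\cdot x_j)_{i,j},\qquad
K_{G(\sigma)}=\left(e^{-t|x_i-x_j|^2/2}\right)_{i,j},\qquad
t=\frac1{d_X^2\sigma^2}. \tag{1}
$$

Both are positive semidefinite (p.s.d.) [12]. Their counterparts for $Y$ are $L_{\rm lin}$ and $L_{G(\sigma)}$. As Eq. 1 requires, we assume $d_X>0$, and also $d_Y>0$ whenever $L_{G(\sigma)}$ is used.

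### 2.3 Mean-centering

Let $H=I-\frac1N\mathbf 1\mathbf 1^T$ and $\overline K=HKH$. Since $H^2=H$ and the trace is cyclic,

$$
\operatorname{tr}(HK\,HL)=\operatorname{tr}(KH\,LH)=\operatorname{tr}(\overline K\,\overline L).
$$

Centering columns, rows, or both therefore gives the same HSIC and CKA below.

### 2.4 HSIC and CKA

For symmetric matrices $K,L$, not necessarily p.s.d., set $\operatorname{HSIC}(K,L)=\operatorname{tr}(\overline K\,\overline L)/(N-1)^2$. Normalizing gives

$$
\operatorname{CKA}(K,L)=\frac{\operatorname{tr}(\overline K\,\overline L)}{\|\overline K\|\,\|\overline L\|}, \tag{2}
$$

where $\|\cdot\|$ is the Frobenius norm. CKA is defined on the open set where $\overline K\ne0$ and $\overline L\ne0$. Both matrices in Eq. 1 meet this condition. Indeed, choose $x_i\ne x_j$ and let $v=e_i-e_j$ be the difference of the corresponding standard basis vectors. Then $Hv=v$, so $v^T\overline Kv=K_{ii}+K_{jj}-2K_{ij}>0$.

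We use two properties of Eq. 2.

* *Invariance.* Replacing the entries $K_{ij}$ of either argument by $cK_{ij}+b_i+b_j$, with $c>0$, leaves CKA unchanged. Centering removes the added terms because $H\mathbf 1=0$, and $c$ cancels in the quotient.
* *Smoothness.* CKA is a polynomial divided by the square root of a polynomial that is positive on the domain. It is therefore smooth, and hence locally Lipschitz, in the pair $(K,L)$.

## 3 Convergence proof and derivation of a bandwidth bound

Section 3.1 proves the convergence theorem. Section 3.2 makes its error term explicit.

### 3.1 The linear limit of Gaussian RBF CKA

The following is Theorem 1 of [5], including the two-bandwidth rate stated in the appendix of that paper.

**Theorem 1** (Alvarez). *Fix $X$, $Y$, and a Gram matrix $L$ with $\overline L\ne0$. As $\sigma\to\infty$,*

$$
\operatorname{CKA}(K_{G(\sigma)},L)=\operatorname{CKA}(K_{\rm lin},L)+O\!\left(\frac1{\sigma^2}\right).
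$$

*As $\sigma,\tau\to\infty$, at arbitrary relative rates,*

$$
\operatorname{CKA}(K_{G(\sigma)},L_{G(\tau)})=\operatorname{CKA}(K_{\rm lin},L_{\rm lin})+O\!\left(\frac1{\min(\sigma,\tau)^2}\right).
$$

*Proof:* Put $b_i=(1-t|x_i|^2)/2$. Since $e^{-u}=1-u+O(u^2)$,

$$
e^{-t|x_i-x_j|^2/2}=t\,\bigl(x_i\cdot x_j+O(t)\bigr)+b_i+b_j. \tag{3}
$$

By invariance, we may replace $K_{G(\sigma)}$ by a symmetric matrix $K_{\rm lin}+O(1/\sigma^2)$ without changing CKA. Likewise, we may replace $L_{G(\tau)}$ by $L_{\rm lin}+O(1/\tau^2)$. Both claims follow because CKA is Lipschitz near $(K_{\rm lin},L)$ and near $(K_{\rm lin},L_{\rm lin})$. $\Box$

*Note on earlier proofs.* The argument in [5] expands the centered Gaussian entries, carries their remainders through two HSIC expressions of different orders, and divides. A second calculation with double sums relates Euclidean to linear HSIC. Row-centering and a second Gaussian kernel each take a further argument.

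One can shorten that proof by combining the matrix expansion of [6] with smoothness. However, [6] obtains the expansion from two entrywise comparisons of centered matrices, Gaussian with Euclidean and Euclidean with linear. Eq. 3 replaces both.

### 3.2 An explicit bound on the nonlinear bandwidth range

The *eccentricity* of $X$ is $\rho_X=\operatorname{diam}(X)/d_X$. With $\rho=\max(\rho_X,\rho_Y)$, a heuristic in [5] estimates the relative difference between Gaussian and linear CKA as at most about $(\rho/\sigma)^2$. Our bound has a second term, which measures how much the examples vary in distance from their mean $\bar x$:

$$
\nu_X=\frac{N\operatorname{Var}\bigl(|x_i-\bar x|^2\bigr)}{4d_X^2\,\|\overline{K_{\rm lin}}\|}. \tag{4}
$$

Here $\operatorname{Var}(z_i)=\frac1N|Hz|^2=\frac1{2N^2}\sum_{i,j}(z_i-z_j)^2$.

**Theorem 2.** *For all $\sigma,\tau>0$ and every p.s.d. $L$ with $\overline L\ne0$,*

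$$
\bigl|\operatorname{CKA}(K_{G(\sigma)},L)-\operatorname{CKA}(K_{\rm lin},L)\bigr|\le\frac{\rho_X^2+\nu_X}{\sigma^2}, \tag{5}
$$

$$
\bigl|\operatorname{CKA}(K_{G(\sigma)},L_{G(\tau)})-\operatorname{CKA}(K_{\rm lin},L_{\rm lin})\bigr|\le\frac{\rho_X^2+\nu_X}{\sigma^2}+\frac{\rho_Y^2+\nu_Y}{\tau^2}. \tag{6}
$$

We first compare $K_{G(\sigma)}$ with a rank-one matrix, using the standard factorization of the Gaussian kernel. We then view CKA as the cosine of an angle, as in [1], [13]. This also proves Theorem 1 a second time, with no series expansion.

*Proof:* Translating $X$ changes none of the quantities in Eq. 5, so assume $\bar x=0$. Then $\overline{K_{\rm lin}}=K_{\rm lin}$ and $|x_i|\le\operatorname{diam}(X)$. Put

$$
a_i=e^{-t|x_i|^2/2},\qquad \delta=t\operatorname{diam}(X)^2=\rho_X^2/\sigma^2 .
$$

The logarithms of $(K_{G(\sigma)})_{ij}$ and $a_ia_j$ lie in $[-\delta,0]$ and differ by $t\,x_i\cdot x_j$. On that interval, the slope of the exponential is within $\delta$ of $1$. The mean value theorem gives

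$$
K_{G(\sigma)}=aa^T+t\,(K_{\rm lin}+E),\qquad |E_{ij}|\le\delta\,|x_i\cdot x_j|. \tag{7}
$$

As $H$ is an orthogonal projection, $\|\overline E\|\le\|E\|\le\delta\|K_{\rm lin}\|$. As $u\mapsto e^{-tu/2}$ is $(t/2)$-Lipschitz for $u\ge0$,

$$
\|\overline{aa^T}\|=|Ha|^2=N\operatorname{Var}(a_i)\le\frac{Nt^2}4\operatorname{Var}(|x_i|^2).
$$

Centering Eq. 7 and dividing by $t$ therefore yields

$$
\bigl\|t^{-1}\overline{K_{G(\sigma)}}-\overline{K_{\rm lin}}\bigr\|\le\frac{\rho_X^2+\nu_X}{\sigma^2}\,\|\overline{K_{\rm lin}}\|. \tag{8}
$$

Let $U,V,W$ be $\overline{K_{G(\sigma)}},\overline{K_{\rm lin}},\overline L$ scaled to unit norm. They are p.s.d., so their Frobenius inner products lie in $[0,1]$. With $c=\langle U,V\rangle$,

$$
\langle U,W\rangle-\langle V,W\rangle\le\langle U-cV,W\rangle\le\|U-cV\|=\sqrt{1-c^2}.
$$

The same holds with $U$ and $V$ exchanged, so the left side of Eq. 5 is at most $\sqrt{1-c^2}$. This is the distance from $V$ to the line spanned by $U$, which is at most $(\rho_X^2+\nu_X)/\sigma^2$ by Eq. 8. This proves Eq. 5.

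For Eq. 6, apply Eq. 5 to $X$ with $L_{G(\tau)}$ as the other argument, then to $Y$ with $K_{\rm lin}$ as the other argument, and add. $\Box$

**Corollary 1.** *Let $r=\operatorname{rank}\overline{K_{\rm lin}}\le\min(p,N-1)$. The difference in Eq. 5 is at most $\left(1+\frac{\sqrt r}4\right)(\rho_X/\sigma)^2$.*

*Proof:* With $\bar x=0$,

$$
N\operatorname{Var}(|x_i|^2)\le\sum_i|x_i|^4\le\operatorname{diam}(X)^2\operatorname{tr}K_{\rm lin}\le\operatorname{diam}(X)^2\sqrt r\,\|K_{\rm lin}\|.
$$

The last step is the Cauchy-Schwarz inequality for the nonzero eigenvalues. Hence $\nu_X\le\rho_X^2\sqrt r/4$. $\Box$

*Note.* Theorem 1 of [6] states a bound $C(\rho_X/\sigma)^2$ for $\rho_X/\sigma\le2$, with $C$ independent of the representation. Corollary 1 supplies such a constant when $N$ or $p$ is fixed. The next section shows that no single constant serves for all $N$ and $p$.

## 4 Exact illustration

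### 4.1 Setup

Let $N=2m$ with $m\ge2$. Let $Y$ be a single column $y$, with $m$ entries equal to $-1$ and $m$ equal to $1$, and take

$$
x_i=\sqrt{2+y_i}\;e_i\in\mathbb R^N,\qquad L=L_{\rm lin}=yy^T .
$$

The squared distances in $X$ are $2$, $4$, and $6$, with $2$ and $6$ equally frequent. Thus $d_X=2$ and $\rho_X^2=3/2$ for every $m$, while $\rho_Y=1$.

The matrix $L_{G(\tau)}$ is a constant matrix plus a positive multiple of $L$, so the results below also hold with two Gaussian kernels. Since $y_i=|x_i|^2-2$, we may also regard $L$ as a Gram matrix of $X$, as [6] requires.

The Appendix shows that

$$
\operatorname{CKA}(K_{\rm lin},L)=\frac2{\sqrt{10m-6}},\qquad
\operatorname{CKA}(K_{G(\sigma)},L)=\frac\lambda{\sqrt{\lambda^2+(m-1)(c_-^2+c_+^2)}}, \tag{9}
$$

where $t=1/(4\sigma^2)$ and

$$
c_-=1-e^{-t},\qquad c_+=1-e^{-3t},\qquad
\lambda=\frac{c_-+c_+}2+\frac m2\left(e^{-t/2}-e^{-3t/2}\right)^2 .
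$$

### 4.2 Discussion

*Eccentricity alone does not bound the nonlinear range.* Fix any $\sigma$ and let $m\to\infty$. Then $\lambda$ grows linearly in $m$, so Gaussian CKA tends to $1$ while linear CKA tends to $0$. The eccentricity stays at $\sqrt{3/2}$.

The cause is the rank-one term in Eq. 7, which records the distances of the examples from their mean. Terms of this kind are known from the theory of high-dimensional random kernel matrices [14], [15].

*The rate and the added term are sharp.* For fixed $m$, the Appendix gives

$$
\lim_{\sigma\to\infty}\sigma^2\bigl(\operatorname{CKA}(K_{G(\sigma)},L)-\operatorname{CKA}(K_{\rm lin},L)\bigr)=\frac{(m-1)(5m+3)}{4(10m-6)^{3/2}}, \tag{10}
$$

$$
\nu_X=\frac{(m-1)^2}{8m\sqrt{10m-6}}. \tag{11}
$$

The limit is positive, so the rate in Theorem 1 cannot be improved. Both expressions are asymptotic to $\sqrt{m/640}$ as $m\to\infty$. Hence the coefficient of $\nu_X$ in Eq. 5 cannot be lowered, and the order $\sqrt r$ in Corollary 1 is necessary.

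## 5 Conclusions

Up to a positive factor and terms that depend on a single example, the Gaussian Gram matrix is an $O(1/\sigma^2)$ perturbation of the linear one. CKA ignores the factor and those terms, and it is smooth. These facts prove the theorem of [5] in full. At finite bandwidths, Gaussian CKA is close to linear CKA once $\sigma^2\gg\rho_X^2+\nu_X$, and the second term cannot be omitted in general.

## 6 Future Work

The example of Section 4 is constructed to make $\nu_X$ large, whereas eccentricity was a good predictor in the experiments of [5]. Measuring $\nu_X$ for trained networks would show whether the additional term matters in practice.

## Appendix: Details of the example in Section 4

*Derivation of Eq. 9.* The $x_i$ are mutually orthogonal, so both Gram matrices have the form $K=D+gg^T$ with $D$ diagonal. The entries $D_{ii}=c_\pm$ and $g_i=g_\pm$ depend only on the sign of $y_i$:

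* For the linear kernel, $c_-=1$, $c_+=3$, and $g=0$.
* For the Gaussian kernel, $g_-=e^{-t/2}$, $g_+=e^{-3t/2}$, and $c_\pm=1-g_\pm^2$.

On the vectors of sum zero supported on one sign class, $\overline K$ acts as multiplication by the corresponding $c_\pm$. Each of these two spaces has dimension $m-1$. Also $\overline K\mathbf 1=0$. Finally, $HDy=\frac12(c_-+c_+)y$ and $Hg=\frac12(g_+-g_-)y$, so

$$
\overline Ky=\lambda y,\qquad\lambda=\frac{c_-+c_+}2+\frac m2(g_+-g_-)^2 .
$$

Thus $\|\overline K\|^2=\lambda^2+(m-1)(c_-^2+c_+^2)$. Since $\overline L=yy^T$, we have $\operatorname{CKA}(K,L)=\lambda/\|\overline K\|$. This gives both parts of Eq. 9.

*Derivation of Eq. 10.* For the Gaussian kernel, as $t\to0$,

$$
\frac\lambda t=2+\frac{m-5}2\,t+O(t^2),\qquad
\frac{c_-^2+c_+^2}{t^2}=10-28t+O(t^2).
$$

Hence $\|\overline K\|^2/t^2=(10m-6)-(26m-18)t+O(t^2)$, and

$$
\frac\lambda{\|\overline K\|}=\frac2{\sqrt{10m-6}}+\frac{(m-1)(5m+3)}{(10m-6)^{3/2}}\,t+O(t^2).
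$$

Substituting $t=1/(4\sigma^2)$ gives Eq. 10.

*Derivation of Eq. 11.* Orthogonality gives $|x_i-\bar x|^2=(1-1/m)(2+y_i)+|\bar x|^2$, which has variance $(1-1/m)^2$. Inserting this in Eq. 4, with $N=2m$, $d_X=2$, and $\|\overline{K_{\rm lin}}\|=\sqrt{10m-6}$, gives Eq. 11.
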